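\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{The best kernel independence test is a two-by-two table,\\ up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hilbert-Schmidt Independence Criterion (HSIC) turns a kernel on each of two domains into a test of independence. Characteristic kernels on the two domains are known to make this test consistent, but consistency does not say how many observations the best pair of kernels needs. In this note, that number is determined for every joint distribution, up to a polylogarithmic factor, with evidence measured in permutation standard deviations. It is the reciprocal of the largest squared Hellinger gap, over rectangles, between the joint distribution and the product of its marginals. It is attained by reducing each variable to one bit. Below this sample size, the standardized statistic behaves as it does under independence for all kernels, including unbounded, learned and data-dependent ones. In particular, HSIC can need exponentially many observations where a kernel on the joint domain needs a bounded number.
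\end{abstract}

\section{Introduction}

HSIC \cite{GBSS05} measures the dependence between $X$ and $Y$ by comparing a Gram matrix of the $X$ sample with one of the $Y$ sample. It is usually calibrated by permuting one of the samples \cite{GFT08}, and it includes the distance covariance \cite{SSGF13}. Adapting a lemma of Lyons \cite{L13}, Gretton \cite{G15} showed that the test is consistent once each kernel is characteristic on its own domain; see also \cite{SS18,RSS20}. His proof shows that if HSIC vanishes, then $P_{XY}-P_XP_Y$ vanishes on every rectangle $A\times B$. With unlimited data, therefore, nothing is lost by building the test from the two domains separately. We ask what is lost with a finite sample.

The available power analyses concern particular families of kernels. Gaussian kernels attain minimax rates over smoothness classes \cite{LY19,ALMM22,KBW22}, and standard kernels lose power in high dimension \cite{RRPSW15,ZZYS20}. Kernels can also be learned. Xu, Liu and Sutherland \cite{XLS26} compare learned HSIC tests with tests that learn a function on the joint domain, and generally find the former stronger in experiments. Minimax lower bounds for testing \cite{BKS21} concern classes of alternatives, so they do not limit a kernel tailored to the alternative at hand. The lower bounds of \cite{KS24,CKS26} concern the estimation of HSIC.

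We show that rectangles also govern the finite sample problem. Write $P=P_{XY}$ and $Q=P_XP_Y$, and define
\[
\eta(P)=\sup_{A,B}\Big(\sqrt{P(A\times B)}-\sqrt{Q(A\times B)}\Big)^2 .
\]
Let $n^*(P)$ be the least sample size at which some choice of kernels puts the statistic three permutation standard deviations above its permutation mean, with probability at least $1/2$. We prove that, for an absolute constant $C$ and every dependent $P$,
\begin{equation}\label{eq:main}
\frac{1}{\eta(P)\,\log^{C}(C/\eta(P))}\;\le\; n^*(P)\;\le\;\frac{C}{\eta(P)} .
\end{equation}
The upper bound is attained by a two-by-two table. The lower bound assumes nothing about the domains, the distribution or the moments of the kernels, and $P$ need not be close to $Q$. Each Gram matrix may depend on its whole marginal sample. This covers the median heuristic, ranks, normalized cross-covariance operators \cite{FGSS08}, graph statistics \cite{FR83} and Chatterjee's coefficient without ties \cite{C21}.

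Below the threshold, the power of the permutation test tends to its level whenever the null permutation law has a continuous limit. The test can be consistent there only if its null variance is carried entirely by events of vanishing probability. For that degenerate case we prove only a weaker, polynomial bound.

Several ideas are borrowed. Our comparison of moments combines the tensorization of maximal correlation \cite{W75} with a rank estimate familiar from communication complexity, in the spirit of the low degree method \cite{KWB19}. The passage from moments to distributions uses Hardy's condition and a fibrewise argument, as in \cite{PS08}. The last theorem uses a change of coordinates introduced to communication complexity by Forster \cite{F02}. In simple hypothesis testing, one bit per observation is known to cost only a logarithmic factor \cite{PJL24}. That bit is a function of the pair $(X,Y)$, and we will see that separate bits for $X$ and $Y$ can cost an exponential factor.

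\section{Results}

The domains are arbitrary measurable spaces, and the sample $(x,y)$ consists of $n\ge4$ independent pairs. We write $\E_P$ and $\E_Q$ according to their law. Constants $C,c>0$ are absolute unless otherwise indicated, and may change from line to line.

For a permutation $\pi$ of $[n]=\{1,\dots,n\}$, let $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. An array of measurable functions $(a_I(x))_{I\in[n]^m}$ is \emph{equivariant} if $a_I(x^\pi)=a_{\pi(I)}(x)$. We allow any symmetric equivariant matrices $K(x)$ and $L(y)$, the usual choice being $K_{ij}=k(x_i,x_j)$ and $L_{ij}=l(y_i,y_j)$. Kernels learned from an independent sample are covered by conditioning on that sample.

The statistic $T(\pi)$ is computed from $K(x)$ and $L(y^\pi)$. It may be the biased HSIC $\operatorname{tr}(KHLH)$, where $H$ is the centring matrix, the unbiased HSIC \cite{SSGBB12}, or the Mantel statistic $\sum_{i\ne j}K_{ij}L_{ij}$. Let $Z(\pi)$ be $T(\pi)$ standardized to have mean zero and variance one under a uniform $\pi$, with $Z(\pi)=0$ if $T$ is constant. The observed value is $Z=Z(\id)$. Thus $n^*(P)$ is the least $n\ge4$ for which one of these statistics has $Z\ge3$ with probability at least $1/2$.

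Our starting point is a theorem of Bradley and Bryc \cite{BB85}. Let $\rho(P)$ be the maximal correlation, that is, the supremum of $\operatorname{Cov}(f(X),g(Y))$ over $\E f^2\le1$ and $\E g^2\le1$.

\begin{prop}[Rectangles and maximal correlation]\label{prop:bb}
Let $0<\gamma\le1$. If $|P(R)-Q(R)|\le\gamma\sqrt{Q(R)}$ for every rectangle $R$, then $\rho(P)\le C\gamma\log(e/\gamma)$.
\end{prop}

A small $\eta(P)$ does not imply a small $\rho(P)$. If $X=Y$ is Bernoulli with a small mean $\delta$, then $\rho(P)=1$ while $\eta(P)\le\delta$. The implication does hold once a little mass has been moved.

\begin{prop}[Trimming]\label{prop:trim}
Let $\eta(P)\le\eta$, where $0<\eta\le10^{-3}$. There is a distribution $P'$ with the same marginals as $P$ such that
\[
\mathrm{TV}(P,P')\le C\eta\log(1/\eta),\qquad \rho(P')\le C\sqrt\eta\,\log^2(1/\eta).
\]
\end{prop}

\begin{proof}
Every rectangle satisfies
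\begin{equation}\label{eq:rect}
P(R)\le2Q(R)+2\eta,\qquad |P(R)-Q(R)|\le2\sqrt{\eta Q(R)}+\eta .
\end{equation}
Call $R$ \emph{overfull} for a measure if $Q(R)\le\eta$ and the measure gives $R$ mass greater than $10\sqrt{\eta Q(R)}$. Starting from $P$, repeatedly choose an overfull rectangle $R_i=A_i\times B_i$ whose current mass $p_i$ is at least half the supremum over overfull rectangles, and delete that mass. Either the process stops or $p_i\to0$. In both cases the remaining measure $P_0$ has no overfull rectangle.

We bound the deleted mass $\delta=\sum_ip_i$. Put $q_i=\sqrt{Q(R_i)}$ and $t_i=\sqrt{P_X(A_i)/P_Y(B_i)}$. Since
\[
10\sqrt\eta\,q_i<p_i\le\min(t_iq_i,\,q_i/t_i),
\]
the integer $\lfloor\log_2t_i\rfloor$ takes at most $C\log(1/\eta)$ values. Take finitely many indices sharing one value, and let $p$ be the sum of their $p_i$. The rectangle $R=(\bigcup A_i)\times(\bigcup B_i)$ has $P(R)\ge p$ and
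\[
Q(R)\le\Big(\sum t_iq_i\Big)\Big(\sum q_i/t_i\Big)\le2\Big(\sum q_i\Big)^2\le\frac{p^2}{50\eta}.
\]
By \eqref{eq:rect}, $p\le p^2/(25\eta)+2\eta$, which is false for $p\in[4\eta,8\eta]$. Each $p_i$ is at most $4\eta$, again by \eqref{eq:rect}, so the partial sums cannot cross this interval. Hence $\delta\le C\eta\log(1/\eta)$.

It follows that $|P_0(R)-Q(R)|\le\gamma\sqrt{Q(R)}$ for all $R$, with $\gamma=C\sqrt\eta\log(1/\eta)$. When $Q(R)\le\eta$, this holds because $R$ is not overfull. Otherwise it follows from \eqref{eq:rect} and the bound on $\delta$.

Let $\mu_X,\mu_Y$ be the marginals of $P-P_0$, and set
\[
P'=(P_0+\mu_XP_Y+P_X\mu_Y)/(1+\delta).
\]
This has the marginals of $P$, and $\mathrm{TV}(P,P')\le2\delta$. Moreover
\[
(P'-Q)(A\times B)=\frac1{1+\delta}\int(\I_A-P_X(A))(\I_B-P_Y(B))\,d(P_0-Q).
\]
Expanding the integrand into four rectangles bounds the absolute value by $4\gamma\sqrt{Q(A\times B)}$. If $4\gamma\le1$, apply Proposition \ref{prop:bb}. Otherwise use $\rho(P')\le1$.
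\end{proof}

Equivariance limits the rank of each Hoeffding component of a statistic. This gives the following comparison.

\begin{prop}[Comparison of expectations]\label{prop:compare}
Let $F(x,y)$ be a sum of $r$ terms of the form $\sum_Ia_I(x)b_I(y)$, where all arrays are bounded and of order at most $m$, and each array $a$ is equivariant. If $n\rho(P)^2\le1$, then
\[
|\E_PF-\E_QF|\le C_m\sqrt{r\,n\rho(P)^2\,\E_QF^2}.
\]
\end{prop}

\begin{proof}
Let $\theta=P-Q$ and $\rho=\rho(P)$. For $S\subset[n]$, let $F_S$ be the Hoeffding component of $F$ under $Q$ that depends on exactly the variables $x_i,y_i$ with $i\in S$. It is obtained by integrating out the other variables and centring in each of these. The $F_S$ are orthogonal. Expanding $(Q+\theta)^{\otimes n}$, and using that $\theta$ has zero marginals, gives
\[
\E_PF-\E_QF=\sum_{S\ne\emptyset}\int F_S\,d\theta^{\otimes S}.
\]
By equivariance, the $S$ component of $a_I(x)$ is unchanged when $I$ is moved by a permutation fixing $S$ pointwise. These permutations have at most $(|S|+m)^m$ orbits on the indices $I$. As a kernel in $(x_S,y_S)$, the function $F_S$ therefore has rank at most $r(|S|+m)^m$.

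The bilinear form $\theta$ has norm $\rho$ on $L^2(P_X)\times L^2(P_Y)$, so $\theta^{\otimes S}$ has norm $\rho^{|S|}$. The singular value decomposition of $F_S$ now yields
\[
\Big|\int F_S\,d\theta^{\otimes S}\Big|\le\rho^{|S|}\sqrt{r(|S|+m)^m\,\E_QF_S^2}.
\]
Sum over $S$ by Cauchy--Schwarz, and use $\sum_{j\ge1}\binom nj\rho^{2j}(j+m)^m\le C_m n\rho^2$.
\end{proof}

We cannot simply apply the method of moments to $Z$. Its higher moments need not be bounded, and even after truncation they can grow too fast for Carleman's condition. We will pair it with a nonnegative statistic that controls its fluctuations, and use the next criterion.

\begin{prop}[A determinate moment problem]\label{prop:moment}
Let $(V,R)$ and $(V',R')$ be random vectors with the same finite mixed moments, where $V$ and $V'$ have nonnegative coordinates. Suppose that $\|V_j\|_p=O(p^2)$ for each $j$, and that for every $t$ there is $c_t>0$ with $\E[e^{c_t|R|};\,|V|<t]<\infty$. Then the two vectors have the same law.
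\end{prop}

\begin{proof}
Put $\Xi_j=\epsilon_j\sqrt{V_j}$ and $\Xi'_j=\epsilon_j\sqrt{V'_j}$, with independent random signs $\epsilon_j$. Then $(\Xi,R)$ and $(\Xi',R')$ have the same moments, and both $\Xi$ and $\Xi'$ have an exponential moment. For a polynomial $g$, the function $\xi\mapsto\E[g(R)e^{i\langle\xi,\Xi\rangle}]$ is real analytic, by Cauchy--Schwarz. So is its primed counterpart, and the two have the same Taylor series at zero. They therefore coincide, which gives
\[
\E[g(R);\Xi\in B]=\E[g(R');\Xi'\in B]
\]
for all Borel sets $B$. When $B$ is bounded, the law of $R$ on $\{\Xi\in B\}$ has an exponential moment. It thus equals the law of $R'$ on $\{\Xi'\in B\}$.
\end{proof}

We next put $Z$ in a normal form. For $i\ne j$, write $K_{ij}=\bar K+k_i+k_j+K^\circ_{ij}$, where $\sum_ik_i=0$ and $K^\circ$ is symmetric with zero diagonal and zero row sums. Decompose $L$ likewise. Up to a term not depending on $\pi$, each of our three statistics is a nonnegative combination of
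\[
\sum_ik_il_{\pi(i)}\qquad\text{and}\qquad\sum_{i,j}K^\circ_{ij}L^\circ_{\pi(i)\pi(j)},
\]
with coefficients depending only on $n$. For the Mantel statistic this follows by expansion. For the biased HSIC, first replace $K$ and $L$ by $HKH$ and $HLH$; the diagonal is then $K_{ii}=-(n-1)\bar K-(n-2)k_i$. The unbiased HSIC has only the second term \cite{SR14}.

Let $a,b,\tilde K,\tilde L$ be $(k_i),(l_i),K^\circ,L^\circ$ scaled to unit Euclidean norm, with zero arrays left at zero. Put
\[
Z^{(1)}(\pi)=\sqrt n\sum_ia_ib_{\pi(i)},\qquad Z^{(2)}(\pi)=n\sum_{i,j}\tilde K_{ij}\tilde L_{\pi(i)\pi(j)} .
\]
These are matrix coefficients of inequivalent irreducible representations of the symmetric group, of dimensions $n-1$ and $n(n-3)/2$. By Schur orthogonality they are centred and uncorrelated. For nonzero arrays their variances are $c_1^{-2}=n/(n-1)$ and $c_2^{-2}=2n/(n-3)$. Hence
\begin{equation}\label{eq:normal}
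Z(\pi)=c_1Z^{(1)}(\pi)\cos\varphi+c_2Z^{(2)}(\pi)\sin\varphi,\qquad \varphi=\arctan\big(\kappa(x)\kappa'(y)\big).
\end{equation}
Here $\kappa$ and $\kappa'$ are symmetric functions with values in $[0,\infty]$, given by ratios of the norms just removed. We take $0/0=0\cdot\infty=0$; in these cases $Z^{(1)}=Z^{(2)}=0$.

We truncate this expression using only a few distinct thresholds. Let $\langle t\rangle$ be the least integer power of two that is at least $\max(t,n^{-2})$. Define
\[
\hat K_{ij}=\langle\tilde K_{ij}^2\rangle,\qquad \hat a_i=\Big\langle a_i^2+\sum_j\hat K_{ij}\Big\rangle,
\]
and define $\hat L,\hat b$ in the same way. Then $\sum_{i,j}\hat K_{ij}\le4$ and $\sum_i\hat a_i\le12$, and all these entries lie in a fixed set of at most $C\log n$ numbers.

Call $z=(i,u)\in[n]^2$ a \emph{cell}, and let $\nu$ give mass $1/n$ to each cell. With $z'=(j,v)$, put
\begin{align*}
f(z)&=\sqrt n\,a_ib_u,& h(z,z')&=n\tilde K_{ij}\tilde L_{uv},\\
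w(z)&=n\hat a_i\hat b_u,& W(z,z')&=n^2\hat K_{ij}\hat L_{uv}.
\end{align*}
We have $\int f\,d\nu=0$ and $\int h(z,\cdot)\,d\nu=0$, and also
\begin{equation}\label{eq:weights}
f^2\le w,\qquad h^2\le W,\qquad \int W(z,\cdot)\,d\nu\le w(z),\qquad \int w\,d\nu\le144 .
\end{equation}
Fix $M\ge1$. A cell is \emph{light} if $w(z)<M$, and \emph{heavy} otherwise. Let $f_M$ equal $f$ on light cells, let $h_M$ equal $h$ on pairs of light cells with $W<M$, and let both vanish elsewhere. Writing $\G=\{(i,\pi(i)):i\in[n]\}$, define
\begin{gather*}
R_1(\pi)=\sum_{z\in\G}f_M(z),\qquad R_2(\pi)=\sum_{z\ne z'\in\G}h_M(z,z'),\\
V(\pi)=\sum_{z\in\G}\min(w(z),M)+\sum_{\substack{z\ne z'\in\G\\ \text{both light}}}\min(W(z,z'),M).
\end{gather*}
If $V(\pi)<M$, then nothing on $\G$ is truncated, so $R_1(\pi)=Z^{(1)}(\pi)$ and $R_2(\pi)=Z^{(2)}(\pi)$.

\begin{prop}[Tails under permutation]\label{prop:tails}
Fix $(x,y)$, and let $\pi$ be uniform. Then $\E V\le C$, and for all integers $p\ge2$,
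\[
\|V\|_p\le CMp^2,\qquad \bigg\|\frac{|R_1|+|R_2|}{\sqrt{1+V}}\bigg\|_p\le Cp .
\]
\end{prop}

\begin{proof}
Any $s$ distinct cells lie in $\G$ with probability at most $(3/n)^s$. With \eqref{eq:weights}, this gives $\E V\le C$. Expand $V^p$, apply the same bound, and sum over the $p$ factors in turn, charging $3/n$ for each new cell. At most $2p$ cells have been used at any stage. Terms with no new cell contribute at most $CMp^2$. Pairs with exactly one new cell contribute at most $CMp$, because the old cell is light. The other terms contribute at most $C$. Thus $\E V^p\le(CMp^2)^p$.

For the second bound, choose $N=\lfloor n/2\rfloor$ disjoint ordered pairs $(i_s,i_s')$ in $[n]$, uniformly and independently of $\pi$. Put $z_s=(i_s,\pi(i_s))$ and $z_s'=(i_s,\pi(i_s'))$. Exchanging $\pi(i_s)$ with $\pi(i_s')$ preserves the joint law, and exchanges $z_s$ with $z'_s$.

\emph{Linear sums.} For a function $g$ on cells, let $\delta_s=g(z_s)-g(z_s')$. Direct averaging gives
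\[
\E[\delta_s\mid\pi]=\frac{\sum_\G g-\int g\,d\nu}{n-1},\qquad \E[\delta_s^2\mid\pi]\le\frac Cn\Big(\sum_\G g^2+\int g^2d\nu\Big).
\]
The law of $(\delta_s)$ is invariant under changes of sign. By Khintchine's inequality, $\xi=\sum_s\delta_s/(\sum_s\delta_s^2)^{1/2}$ satisfies $\|\xi\|_p\le\sqrt p$, where $0/0=0$. Conditional Cauchy--Schwarz gives
\begin{equation}\label{eq:linear}
\Big|\sum_\G g-\int g\,d\nu\Big|\le C\,\E[\xi^2\mid\pi]^{1/2}\Big(\sum_\G g^2+\int g^2d\nu\Big)^{1/2},
\end{equation}
and $\E[\xi^2\mid\pi]^{1/2}$ has $L^p$ norm at most $\sqrt p$, by Jensen's inequality.

We apply \eqref{eq:linear} to $f_M$ and to $m(z)=\int h_M(z,\cdot)\,d\nu$. Both vanish on heavy cells. We claim that both have square at most $Cw$, and integral at most $C$ in absolute value. For $f_M$, use $\int f\,d\nu=0$ and the bound $|f|\le w$ on heavy cells. For light $z$, the value $-m(z)$ is the integral of $h(z,\cdot)$ over the truncated cells. These have $\nu$-measure at most $(144+w(z))/M\le145$, so $m(z)^2\le145\,w(z)$. Since $h$ has zero row integrals, its integral over pairs of light cells equals its integral over pairs of heavy cells, which is $O(1)$ by Cauchy--Schwarz. On pairs with $W\ge M$ we have $|h|\le W$. Hence $|\int m\,d\nu|\le C$, proving the claim. It follows that $R_1/\sqrt{1+V}$ and $\sum_\G m/\sqrt{1+V}$ have $L^p$ norm at most $C\sqrt p$.

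\emph{The quadratic sum.} For $s\ne t$, let
\[
\Delta_{st}=h_M(z_s,z_t)-h_M(z_s',z_t)-h_M(z_s,z_t')+h_M(z_s',z_t').
\]
The function $h_M$ vanishes when its two cells share their first or their second coordinate. Averaging over the four distinct indices therefore gives
\[
n(n-1)\,\E[\Delta_{st}\mid\pi]=\frac n{n-2}\Big(R_2-2\sum_\G m\Big)+\frac{J}{(n-2)(n-3)},
\]
where $J$ is the sum of $h_M((i,u),(j,v))$ over all $i,j$ and all $u,v\notin\{\pi(i),\pi(j)\}$. The unrestricted sum is $n^2\int m\,d\nu$. The omitted terms have total absolute value at most
\[
4n\sum_i\Big(\sum_j|\tilde K_{ij}|\Big)\Big(\sum_v|\tilde L_{\pi(i)v}|\Big)\le4n^2 .
\]
So $|J|\le Cn^2$. Averaging the four squares and using \eqref{eq:weights} also gives $\E[\Delta_{st}^2\mid\pi]\le C(1+V)/n^2$.

The law of $(\Delta_{st})$ is invariant under $\Delta_{st}\mapsto\epsilon_s\epsilon_t\Delta_{st}$, for any signs $\epsilon_s$. The Bonami inequality bounds the $L^p$ norm of a quadratic polynomial in random signs by $p-1$ times its $L^2$ norm \cite[Theorem 9.21]{OD14}. Thus $\sum\Delta_{st}/(\sum\Delta_{st}^2)^{1/2}$ has $L^p$ norm at most $Cp$. As $N(N-1)\ge cn^2$, the argument for \eqref{eq:linear} shows that $(R_2-2\sum_\G m)/\sqrt{1+V}$ has $L^p$ norm at most $Cp$. Combining this with the linear bounds completes the proof.
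\end{proof}

We can now prove the main theorem. Let $\pi_0=\id$, let $\pi_1,\pi_2,\dots$ be independent uniform permutations, and write $Z_j=Z(\pi_j)$.

\begin{thm}[Kernel statistics below the rectangle threshold]\label{thm:lower}
For every integer $s\ge0$ and every $\varepsilon>0$, there is $C=C(s,\varepsilon)$ with the following property. If $n\,\eta(P)\le(\log n)^{-C}$, then for all $K$ and $L$, and every $1$-Lipschitz $G:\mathbb R^{s+1}\to[-1,1]$,
\[
|\E_PG(Z_0,\dots,Z_s)-\E_QG(Z_0,\dots,Z_s)|\le\varepsilon .
\]
\end{thm}

\begin{proof}
Suppose not. For each integer $\ell$, choose a counterexample with $\eta(P)\le\eta:=n^{-1}(\log n)^{-\ell}$. All objects, including $n\ge4$, may depend on $\ell$. Limits are taken as $\ell\to\infty$, along subsequences where needed.

Take $P'$ from Proposition \ref{prop:trim}. Since $\log(1/\eta)\le(\ell+1)\log n$ and $\log n\ge\log4>1$,
\begin{equation}\label{eq:small}
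n\,\mathrm{TV}(P,P')\to0,\qquad n\rho(P')^2(\log n)^d\to0\quad\text{for every fixed }d .
\end{equation}
By the first limit, we may replace $P$ by $P'$.

Use an auxiliary uniform variable to form the randomized probability integral transform $U$ of $\kappa(x)$. Then $U$ is uniform on $(0,1)$, and $\kappa(x)$ is almost surely a nondecreasing function of $U$. Define $U'$ from $\kappa'(y)$ with an independent auxiliary variable. Fix $M$, and consider the vector
\[
\Theta=\Big(U,\;U',\;\big(R_1(\pi_j),R_2(\pi_j),V(\pi_j)\big)_{0\le j\le s}\Big).
\]
Under $Q$, its law is unchanged if $\pi_0$ is also drawn uniformly. By Proposition \ref{prop:tails}, each of its moments under $Q$ is bounded uniformly in $\ell$.

Now fix the permutations and the auxiliary variables. Split the sums defining $R_1,R_2,V$ according to the values of $\hat a_i,\hat a_j,\hat K_{ij}$. Each becomes a sum of at most $(C\log n)^3$ terms of the form in Proposition \ref{prop:compare}, of order at most two. For example, the $x$ factors for $R_2$ are the equivariant arrays
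\[
\tilde K_{ij}\,\I\{\hat a_i=t,\ \hat a_j=t',\ \hat K_{ij}=t''\}.
\]
The variable $U$ is a symmetric function of $x$, and $U'$ is a function of $y$. A monomial of degree $p$ in $\Theta$ thus has the required form, with $m\le2p$ and $r\le(C\log n)^{3p}$. Apply Proposition \ref{prop:compare}, average over the variables that were fixed, and use \eqref{eq:small}. Every moment of $\Theta$ differs by $o(1)$ between $P'$ and $Q$.

Along a subsequence, $\Theta$ therefore converges in law under both $P'$ and $Q$, and the two limits have the same moments. By Proposition \ref{prop:tails}, the limit under $Q$ meets the conditions of Proposition \ref{prop:moment}, with $U,U'$ counted among the coordinates of $R$. So the two limits are equal.

The angle in \eqref{eq:normal} is $\varphi=\Phi_\ell(U,U')$, where $\Phi_\ell$ is bounded and nondecreasing in each argument. Pass to a subsequence on which $\Phi_\ell$ converges at all rational points. The upper and lower monotone extensions of the limit differ at only countably many points on each line of slope one, so they agree almost everywhere. Where they agree, $\Phi_\ell(t_\ell)$ tends to their common value at $t$ whenever $t_\ell\to t$. The limit law of $(U,U')$ is uniform on the square. By the extended continuous mapping theorem, the vector with coordinates
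\[
c_1R_1(\pi_j)\cos\varphi+c_2R_2(\pi_j)\sin\varphi,\qquad 0\le j\le s,
\]
has the same limit under $P'$ and $Q$, along a subsequence on which $c_1,c_2$ converge.

This vector equals $(Z_0,\dots,Z_s)$ unless some $V(\pi_j)\ge M$. By Markov's inequality and the agreement of first moments, that event has probability at most $C(s+1)/M+o(1)$ under either law. Weak convergence implies convergence of expectations uniformly over the functions $G$. Choosing $M$ large at the outset gives a contradiction.
\end{proof}

A single rectangle gives the matching upper bound.

\begin{thm}[Sample complexity of the best kernels]\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. If $n\eta(P)\ge C_\varepsilon$, there are sets $A,B$ for which the biased HSIC with kernels $\I_A(x)\I_A(x')$ and $\I_B(y)\I_B(y')$ has $Z\ge n\eta(P)/20$ with probability at least $1-\varepsilon$. Moreover, \eqref{eq:main} holds for every dependent $P$.
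\end{thm}

\begin{proof}
Write $\eta=\eta(P)$. Choose $A,B$ so that $\lambda'=nP(A\times B)$ and $\lambda=nQ(A\times B)$ satisfy $(\sqrt{\lambda'}-\sqrt\lambda)^2\ge n\eta/2$. With $\Lambda=\max(\lambda,\lambda')$, we have $\Lambda\ge n\eta/2$ and $|\lambda'-\lambda|\ge\sqrt{n\eta\Lambda/2}$.

Let $N_A$ and $N_B$ count the $x_i$ in $A$ and the $y_i$ in $B$, and let $N(\pi)$ count the pairs $(x_i,y_{\pi(i)})$ in $A\times B$. Then $T(\pi)=(N(\pi)-\hat\lambda)^2$, where $\hat\lambda=N_AN_B/n$. Put $t=\sqrt{3/\varepsilon}$. Chebyshev's inequality for the three counts shows that, with probability at least $1-\varepsilon$,
\[
|N(\id)-\lambda'|\le t\sqrt{\lambda'},\qquad|\hat\lambda-\lambda|\le(2t+t^2)\sqrt\lambda .
\]
For large $C_\varepsilon$, these imply $T(\id)\ge n\eta\Lambda/4$ and $\hat\lambda\le2\Lambda$.

Under a uniform $\pi$, the count $N(\pi)$ is hypergeometric. Its fourth central moment is at most that of the corresponding binomial \cite[Theorem 4]{H63}, hence at most $\hat\lambda+3\hat\lambda^2\le16\Lambda^2$. The permutation mean and standard deviation of $T$ are thus at most $4\Lambda$. This gives $Z\ge n\eta/16-1\ge n\eta/20$.

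Taking $\varepsilon=1/2$ proves $n^*(P)\le C/\eta$. For the lower bound, let $G(z)=\min(1,(z-2)_+)$. Every statistic has $\E_QG(Z)\le1/4$, while at $n=n^*(P)$ some statistic has $\E_PG(Z)\ge1/2$. Theorem \ref{thm:lower} then gives $n\eta>(\log n)^{-C}$. Since $n\le C/\eta$, this proves \eqref{eq:main}.
\end{proof}

If the domains admit bounded characteristic kernels, we may add small multiples of them to the two kernels above. The estimates are unaffected apart from constants, so the upper bound is also attained by kernels that give a consistent test.

We turn to the permutation test itself. Let $\mathsf p$ be its $p$-value, the fraction of permutations with $T(\pi)\ge T(\id)$. Let $q_\alpha$ be the $1-\alpha$ quantile of the permutation law of $Z$.

\begin{cor}[Power of the permutation test]\label{cor:power}
Let $P_n$ be distributions with $n\eta(P_n)(\log n)^C\to0$ for every $C$, and let $Q_n$ be the products of their marginals. Take any sequence of statistics.
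\begin{enumerate}
\item For all $\alpha\in(0,1)$ and $\varepsilon>0$, the probability under $P_n$ that $Z>q_\alpha+\varepsilon$ is at most $\alpha+o(1)$.
\item Suppose that under $Q_n$ the permutation law of $Z$ converges in probability to a continuous law. Then $\mathsf p$ is asymptotically uniform under $P_n$, so the power tends to the level.
\item If $\mathsf p\to0$ in probability under $P_n$, then $Z_0-Z_1\to0$ in probability under $Q_n$.
\end{enumerate}
Conversely, if $n\eta(P_n)\to\infty$, the kernels of Theorem \ref{thm:main} give $\mathsf p\to0$ in probability.
\end{cor}

\begin{proof}
Under $Q_n$, the vector $(Z_0,\dots,Z_s)$ is exchangeable and tight. By Theorem \ref{thm:lower}, it has the same subsequential limits under $P_n$.

For the first claim, fix $\gamma>0$. Given a sample with $Z>q_\alpha+\varepsilon$, at least $(1-\alpha-\gamma)s$ of $Z_1,\dots,Z_s$ are at most $Z_0-\varepsilon$, except with probability at most $1/(4s\gamma^2)$. This event is closed, and any exchangeable law gives it probability at most $\alpha+\gamma+1/s$. Let $n\to\infty$, then $s\to\infty$, then $\gamma\to0$.

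For the second claim, the limit has no ties. Hence $\E\,\mathsf p^s=\Pr(Z_j\ge Z_0\text{ for all }j\le s)\to1/(s+1)$, and these are the moments of the uniform law. For the third, any limit of $Z_1-Z_0$ is symmetric and has no mass on $(0,\infty)$. The converse follows from $\mathsf p\le1/Z^2$, which holds when $Z>0$.
\end{proof}

The third claim leaves one possible exception. Although $Z_0-Z_1$ has second moment two under independence whenever $T$ is nonconstant, that moment might come entirely from rare events. The test would then be decided by differences that are negligible on the scale of the standard deviation. We do not know whether such tests obey the same threshold at a fixed level. The next theorem applies to them as well, but has a worse exponent and only rules out polynomially small errors.

\begin{thm}[A bound that includes degenerate statistics]\label{thm:exact}
There is $c>0$ such that, if $\eta(P)\le c\,(n\log n)^{-4}$, then $\E_P\,\mathsf p\ge1/(12n^2)$ for all $K$ and $L$.
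\end{thm}

\begin{proof}
Take $P'$ from Proposition \ref{prop:trim}, with $\eta=c(n\log n)^{-4}$, and let $\rho=\rho(P')$ and $\beta=\E_{P'}\mathsf p$. For small $c$ we have $\rho+n\mathrm{TV}(P,P')\le1/(12n^2)$. It therefore suffices to prove $\beta+\rho\ge1/(6n^2)$, and we may assume $\beta\le1/2$.

We use two known facts. First, the maximal correlation between the samples $x$ and $y$ under $P'$ is $\rho$ \cite{W75}. Applying this coordinatewise, the expected inner product of a function of $x$ and a function of $y$, both valued in a Euclidean unit ball, differs by at most $\rho$ between $P'$ and $Q$. Second, suppose a nonzero random vector $u\in\mathbb R^d$ lies in each proper nonzero subspace $E$ with probability less than $\dim E/d$. Then there is an invertible matrix $S$ for which $Su/|Su|$ has second moment matrix $I/d$ \cite{DT05}.

Write $D=T(\id)-T(\pi_1)=\langle u,v\rangle$, where $u=u(x)$ and $v=v(y,\pi_1)$ lie in $\mathbb R^{n^2}$. Here $v$ is the difference of one function evaluated at $y$ and at $y^{\pi_1}$, so its law is symmetric. Under $P'$, the event $D\le0$ has probability $\beta$. In particular $\Pr(u\ne0)\ge1/2$.

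Choose a nonzero subspace $E$, of least dimension $d$, such that
\[
t:=\Pr(u\in E\setminus\{0\})\ge d/(2n^2).
\]
By minimality, the second fact applies to $u$ conditioned on this event, and gives a map $S$ on $E$. Put $\hat u=Su/|Su|$ on the event, and $\hat u=0$ off it. Let $\hat v$ be the vector $S^{-\top}\mathrm{Proj}_Ev$ scaled to unit length, or zero if it vanishes. Then $\Gamma=\langle\hat u,\hat v\rangle$ has the sign of $D$ whenever $\hat u\ne0$.

On $\{\hat u\ne0,\ \hat v=0\}$ we have $D=0$, so this event has probability at most $\beta+\rho$ under $Q$. Symmetry and isotropy now give
\[
\E_Q\Gamma=0,\qquad\E_Q\Gamma^2=\frac td\Pr(\hat v\ne0)\ge\frac1{2n^2}-\beta-\rho .
\]
Finally, $\Gamma\ge\Gamma^2-2\,\I\{D\le0\}$ and $\Gamma^2=\langle\hat u\otimes\hat u,\hat v\otimes\hat v\rangle$. Two applications of the first fact yield
\[
\rho\ge\E_{P'}\Gamma\ge\frac1{2n^2}-2\rho-3\beta,
\]
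as required.
\end{proof}

We close with two observations. First, Propositions \ref{prop:trim} and \ref{prop:compare} are not limited to matrices. They apply to any statistic $\sum_Ia_I(x)b_I(y)$ of fixed order with bounded equivariant arrays, such as the sign covariance of \cite{BD14}. If its null moments converge to those of a law determined by its moments, then it has that same limit under the alternatives $P_n$ of Corollary \ref{cor:power}.

Second, the cost of choosing kernels on the two domains separately can be exponential. Let $Q$ be the standard Gaussian law on $\mathbb R^d\times\mathbb R^d$, and let
\[
\frac{dP}{dQ}(x,y)=1+\sin\langle x,y\rangle .
\]
The marginals of $P$ are standard Gaussian. Let $\mathcal F$ be the integral operator with kernel $e^{i\langle x,y\rangle}$ on Gaussian $L^2$. Then $\mathcal F\mathcal F^*$ has kernel $e^{-|x-x'|^2/2}$ and Hilbert-Schmidt norm $5^{-d/4}$. Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/q$, we obtain
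\[
\eta(P)\le\rho(P)^2\le\|\mathcal F\|^2\le5^{-d/4}.
\]
By \eqref{eq:main}, $n^*(P)\ge c\,5^{d/4}/d^{C}$. In contrast, consider $\sum_i\sin\langle x_i,y_i\rangle$, which uses a single feature on the joint domain. Under $P$ it has mean at least $n/4$ and variance at most $n$, while after a random permutation its second moment is $O(n)$. Its permutation test thus detects the dependence with a sample size that does not grow with $d$.

\end{document}
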